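\documentclass[onecolumn,amsmath,amssymb]{revtex4}

\DeclareMathOperator{\atanh}{atanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}

\begin{document}

\title{The fastest interaction profile for spatially coupled Curie-Weiss chains
at low temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A spatially coupled system reaches equilibrium through a travelling wave, whose
speed depends on the shape of the interaction. For a chain of Curie-Weiss
models, Caltagirone, Franz, Morris and Zdeborov\'a obtained an approximate
formula in which the shape enters only through its variance, so that a flat
interaction could be improved by at most a factor $\sqrt3$. We find the optimal
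speed in the limit of low temperature, that is, of large total coupling $J$. The
optimum is taken over all symmetric, ferromagnetic, translation-invariant
interactions of finite range, and the result is uniform in bounded bulk fields
$h>0$. To leading order, the least number of variational Bayes iterations in
which the wave can cross one interaction range is $\pi^2/(2h)+2\log^*J$, where
$\log^*$ is the iterated logarithm. For heat-bath Monte-Carlo with infinitely
large blocks it is $\pi^2/(2h)+\ln J$. Explicit profiles attain both values. A
flat interaction in the continuous limit needs $J/h$ iterations, so the gain
from shaping the interaction is unbounded.
\end{abstract}

\maketitle

\section{Introduction}

In inference problems with a first order phase transition, local algorithms get
trapped in a metastable state even when the data determine the signal. Spatial
coupling removes the trap. Copies of the system are placed on a chain and coupled
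up to a range $w$, a seed is solved at one end, and the solution invades the
chain as a wave. The method originated in error correcting codes \cite{FZ,KRU}
and was later carried over to compressed sensing \cite{KMSSZ}. The running time
of the algorithm is set by the speed of the wave, and the designer is free to
choose the couplings so as to make it large.

The simplest setting for this question is the chain of Curie-Weiss (C-W) models
of Hassani, Macris and Urbanke \cite{HMU}, in which the bulk field $h$ measures
the distance from the optimal threshold. Its dynamics was studied by Caltagirone,
Franz, Morris and Zdeborov\'a \cite{CFMZ}. They observed that a larger $w$ speeds
up the wave and slows down each iteration in the same proportion. The relevant
quantity is therefore the velocity $v$ in units of the range, and at fixed total
coupling $J$ and field $h$ one can only act on it through the shape $g$ of the
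interaction, an even probability density on $[-1,1]$. From a gradient expansion
at small $h$ they found
\begin{equation}
v\simeq 2m_0h\sqrt{\omega}\left[\int_{-m_0}^{m_0}
\frac{\sqrt{2[\Phi_0(m)-\Phi_0(m_0)]}}{1-m^2}\dd m\right]^{-1},
\qquad \omega=\frac J2\int x^2g(x)\dd x ,
\label{eq:CFMZ}
\end{equation}
where $\Phi_0$ is the C-W free energy at zero field and $\pm m_0$ are its minima.
They concluded that one should use shapes of large variance. Since $\omega=J/6$
for the flat shape and $\omega\le J/2$ always, Eq.~(\ref{eq:CFMZ}) allows a gain
of at most $\sqrt3$.

For a given interaction, much is known about the wave. Fronts of nonlocal
equations of this type were constructed in \cite{EM,DGP}, and those of coupled
recursions in \cite{KRUwave}. Bounds on the speed appear in \cite{KRUwave,ASB},
and a formula for it in terms of the wave profile in \cite{EKM}. The interaction
itself has been tuned numerically, for compressed sensing in \cite{CZ} and for
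codes in \cite{SAJ,SA}. We know of no earlier result that identifies the best
speed over all shapes. How large is it? Which shape attains it? Does the answer
depend on the algorithm?

We answer these questions for the C-W chain with symmetric ferromagnetic
couplings, when $J\to\infty$ and $h$ stays bounded. To leading order, the
smallest possible value of $1/v$ is $\pi^2/(2h)+2\log^*J$ for the variational
Bayes iteration and $\pi^2/(2h)+\ln J$ for the heat-bath dynamics. In the
continuous limit the flat shape gives $J/h$. For small enough fields the gain is
thus a factor $2J/\pi^2$.

The proofs are self-contained, but they borrow several tools. The balance between
speed and dissipated free energy underlies the speed formulas of
\cite{EM,DGP,EKM}. For parallel updates we use it in the two-step form known from
neural networks \cite{MW}. Describing a front by its inverse function, in which
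the static problem is convex, is an idea from \cite{AB,EKMRU}. Our existence
proof for waves adapts an argument of \cite{Y,FaZ}.

Section~\ref{sec:model} defines the model and Section~\ref{sec:result} states the
main theorem. Section~\ref{sec:limit} proves the speed limit, directly on the
discrete chain. Section~\ref{sec:cont} sets up the continuous limit without a
gradient expansion. Section~\ref{sec:shape} treats fixed shapes and then
constructs the optimal ones. Conclusions are drawn in Section~\ref{sec:concl}.

\section{The chain of Curie-Weiss models}
\label{sec:model}

A single C-W model with coupling $J>1$ and field $h$ has free energy
\begin{equation}
\Phi(m)=I(m)-\frac J2m^2-hm,\qquad I(m)=\int_0^m\atanh s\dd s .
\end{equation}
We work in the spinodal region
$0<h<h_{\rm sp}=\sqrt{J(J-1)}-\atanh\sqrt{1-1/J}$. There $m=\tanh(Jm+h)$ has
three solutions $m^-<m^u<0<m^+$. The outer two are minima of $\Phi$ and increase
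with $h$, and $m^u$ is a maximum. The wave is driven by the difference
\begin{equation}
\Delta=\Phi(m^-)-\Phi(m^+)=\int_0^h[m^+(h')-m^-(h')]\dd h'\in(0,2h].
\end{equation}
If $J\to\infty$ with $h$ bounded, then $m^\pm=\pm1+O(e^{-2J})$ and
$\Delta=(2-o(1))h$.

The chain has blocks $z\in\mathbb Z$, each with infinitely many spins. An
\emph{interaction} of range $w$ is a list of couplings
\begin{equation}
J_j=J_{-j}\ge0\quad(|j|\le w),\qquad \sum_jJ_j=J .
\label{eq:inter}
\end{equation}
Block $z$ has magnetization $m_z$ and feels the field $u_z=h+\sum_jJ_jm_{z+j}$.
The blocks $z\ge1$ start from $m_z=-1$. The blocks $z\le0$ form an ideal seed,
frozen at $m_z=1$.

\section{Optimal speed: variational Bayes vs.\ Monte-Carlo}
\label{sec:result}

We consider the two main dynamics of \cite{CFMZ}. These are the parallel
variational Bayes (VB) iteration and the large-block limit of random sequential
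heat-bath Monte-Carlo (MC), with time counted in sweeps:
\begin{equation}
m_z^{t+1}=\tanh u_z^t\quad\text{(VB)},\qquad\qquad
\dot m_z=\tanh u_z-m_z\quad\text{(MC)}.
\end{equation}
Both preserve the order between configurations. Let $T_z$ be the first time at
which $m_z\ge0$. The time that the wave needs to cross one interaction range is
\begin{equation}
\N=\frac1v=w\,\liminf_{z\to\infty}\frac{T_z}{z}.
\label{eq:N}
\end{equation}
Let $\N_{\rm VB}(J,h)$ and $\N_{\rm MC}(J,h)$ be the infima of $\N$ over all $w$
and all interactions (\ref{eq:inter}). We write $\log^*J$ for the number of times
that $\ln$ must be applied to $J$ to reach a value at most $1$.

\begin{theorem}
\label{thm}
For all $\eps>0$ and $H>0$ there is a constant $C$ such that, for $J\ge C$ and
$0<h\le H$,
\begin{align}
\Bigl|\N_{\rm VB}(J,h)-\frac{\pi^2}{2h}-2\log^*J\Bigr|&\le\frac\eps h+C,\\
\Bigl|\N_{\rm MC}(J,h)-\frac{\pi^2}{2h}-\ln J\Bigr|&\le\frac\eps h+\eps\ln J .
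\end{align}
\end{theorem}

No relation between $h$ and $J$ is assumed. The theorem therefore covers linear
response, where $h\to0$ first and the best ratio $v/h$ tends to $2/\pi^2$ as
$J\to\infty$. It also covers fixed $h$, where $\N_{\rm VB}=2\log^*J+O(1)$.

The choice of seed is not important. By order preservation, the lower bounds on
$\N$ hold for any seed confined to $z\le0$. The upper bounds hold with $\limsup$
in (\ref{eq:N}), and also for a finite seed of $w$ blocks in a strong field
(Lemma~\ref{lem:lattice}).

Throughout, $C$ denotes positive constants that depend only on $\eps$ and $H$.

\section{A speed limit for every interaction}
\label{sec:limit}

In this section we prove the lower bounds on $\N$. Each block has a fixed amount
of free energy to dissipate, and it must flip almost completely while the wave
advances by $w$. Such a flip takes a long time.

Fix an interaction, let $\eps\in(0,1)$, and take $J$ large and $h\le H$. We raise
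the initial value of the blocks $z\ge1$ to $m^-$, which can only decrease $T_z$.
By order preservation, $m_z^t$ is then nondecreasing in $t$ and nonincreasing in
$z$. We may assume that all $T_z$ are finite, since otherwise $\N=\infty$. The
final values $m_z^\infty\ge0$ converge, as $z\to\infty$, to a uniform fixed
point, which must be $m^+$.

\subsection{The dissipated free energy}

For $x\le y$ put
\begin{equation}
D(x,y)=(y-x)\atanh y-I(y)+I(x)=\int_x^y\frac{s-x}{1-s^2}\dd s .
\label{eq:D}
\end{equation}
This is the Kullback-Leibler divergence of a spin of mean $x$ with respect to a
spin of mean $y$. The dissipation of block $z$ is the nonnegative quantity
\begin{equation}
d_z=\frac12\sum_{t\ge1}D(m_z^{t-1},m_z^{t+1})\quad\text{(VB)},\qquad
d_z=\int_0^\infty(u_z-\atanh m_z)\,\dot m_z\dd t\quad\text{(MC)}.
\end{equation}
Define $P_{y,z}=\frac12\sum_{t\ge1}m_y^t(m_z^{t+1}-m_z^{t-1})$ for VB and
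$P_{y,z}=\int_0^\infty m_y\dot m_z\dd t$ for MC. For $z>w$, where the first VB
step leaves $m_z=m^-$ unchanged, both definitions give
\begin{equation}
d_z=h(m_z^\infty-m^-)-I(m_z^\infty)+I(m^-)+\sum_jJ_jP_{z+j,z}.
\end{equation}
Monotonicity in time gives $|P_{y,z}|\le2$. Telescoping gives
$P_{y,z}+P_{z,y}=m_y^\infty m_z^\infty-(m^-)^2$ for $y,z>w$. When we sum over
$z$, the symmetry $J_j=J_{-j}$ pairs up all but $O(w^2)$ of the terms $P$. Since
$m_z^\infty\to m^+$,
\begin{equation}
\lim_{L\to\infty}\frac1L\sum_{w<z\le L}d_z=\Delta\le2h .
\label{eq:budget}
\end{equation}

\subsection{The width of the front}

Let $t_z<T_z$ be the last time at which $m_z\le-1+1/J$. It exists because
$m^-<-1+1/J$. At time $t_{z+w}$, block $z+w$ is about to pass this level, so
$u_{z+w}\ge\atanh(-1+1/J)\ge-\frac12\ln2J$. On the other hand, pairing $j$ with
$-j$ and using monotonicity in space,
\begin{equation}
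u_{z+w}\le h+\frac J2(m_z+m_{z+w}).
\end{equation}
At that time, therefore,
\begin{equation}
m_z\ge1-\eta,\qquad \eta=\frac{1+2H+\ln 2J}{J}.
\end{equation}
So block $z$ goes from $-1+1/J$ to $1-\eta$ within the time $n_z=t_{z+w}-t_z$.

\subsection{The history of a single block}

Let $\lambda=\pi^2/(4h^2)$. Put $\ell=2\log^*J$ for VB and $\ell=\ln J-\ln\ln J$
for MC. We claim that, for $z>w$,
\begin{equation}
n_z+(1+\eps)\lambda d_z\ge(1-\eps)^2\frac{\pi^2}{h}+\ell-C .
\label{eq:single}
\end{equation}
To prove this we drop the index $z$ from $m_z$. Let $b=\sin[(1-\eps)\pi/2]$, and
let $s$ be the first time at which $m\ge b$. For large $J$ we have
$t_z<s\le t_{z+w}$. We treat the periods before and after $s$ separately.

\paragraph*{The flip.}
Let $\theta$ be the arcsine of $m$ after clipping $m$ to $[-b,b]$. For VB put
$\delta_t=\theta^{t+1}-\theta^{t-1}$. If $h$ is small enough in terms of $\eps$,
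then
\begin{equation}
1+\frac\lambda2D(m^{t-1},m^{t+1})\ge(1-\eps)\sqrt\lambda\,\delta_t .
\label{eq:amgm}
\end{equation}
Indeed, by (\ref{eq:D}) clipping does not increase $D$, and on $[-b,b]$ we have
$D=\frac12\delta_t^2[1+O(\delta_t)]$. When $\delta_t$ is below a threshold
depending on $\eps$, this gives $D\ge\frac12(1-\eps)^2\delta_t^2$, and
(\ref{eq:amgm}) follows from $1+x^2\ge2x$. Above the threshold $D$ is bounded
away from zero and $\delta_t\le\pi$, so (\ref{eq:amgm}) holds for large
$\lambda$. The $\delta_t$ with $t_z\le t\le s$ add up to $2(1-\eps)\pi$. Hence
\begin{equation}
s-t_z+\lambda d_z\ge(1-\eps)^2\frac{\pi^2}h-C .
\label{eq:flip}
\end{equation}
For MC the dissipation rate is $[\atanh(m+\dot m)-\atanh m]\dot m$. On $|m|\le b$
it equals $\dot\theta^2[1+O(\dot\theta)]$ for small $\dot\theta$, and is bounded
away from zero otherwise. As $\dot\theta$ is bounded, the same two cases show that
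$1$ plus $\lambda$ times the rate is at least $2(1-\eps)\sqrt\lambda\,\dot\theta$.
Integration gives (\ref{eq:flip}) again. If $h$ is not small, (\ref{eq:flip})
holds by the choice of $C$.

\paragraph*{The saturation.}
For MC we have $\dot m\le1-m$, so $t_{z+w}-s\ge\ln[(1-b)/\eta]\ge\ell-C$.

For VB let $y_t=2/(1-m^t)\ge1$ and $\rho=1+2d_z$. The entropy of a spin is at most
$\ln2$, so
\begin{equation}
2d_z\ge D(m^t,m^{t+2})\ge\frac{\ln y_{t+2}}{y_t}-\ln2 .
\end{equation}
Thus $y_{t+2}\le e^{\rho y_t}$. Since $2\rho\le e^\rho$, the variable
$Y_t=2\rho y_t$ obeys $Y_{t+2}\le e^{Y_t}$. In other words, $\log^*Y_t$ grows by
at most one in two steps. Now $Y_{s-1}\le4\rho/(1-b)$, while
$Y_{t_{z+w}}\ge1/\eta\ge\ln J$. It follows that
\begin{equation}
t_{z+w}-s\ge2\log^*J-2\log^*\frac{4\rho}{1-b}-4\ge\ell-\eps\lambda d_z-C .
\end{equation}
The last step uses $\lambda\ge\pi^2/(4H^2)$ and the sublinear growth of $\log^*$.
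Adding (\ref{eq:flip}) proves (\ref{eq:single}) for both dynamics.

Finally, $\sum_{w<z\le L}n_z\le wT_{L+w}$ by telescoping. Averaging
(\ref{eq:single}) over $z$ and using (\ref{eq:budget}), we obtain
\begin{equation}
\N\ge(1-\eps)^2\frac{\pi^2}h-(1+\eps)\frac{\pi^2}{2h}+\ell-C
\ge(1-5\eps)\frac{\pi^2}{2h}+\ell-C .
\end{equation}
The constants do not depend on the interaction. After renaming $\eps$, this gives
the lower bounds of Theorem~\ref{thm}.

\section{Continuous limit}
\label{sec:cont}

\subsection{Travelling waves}

A \emph{kernel} of range $R$ is a bounded even function $\kappa\ge0$, supported in
$[-R,R]$, with $\int\kappa=J$. The continuous limit of \cite{CFMZ} corresponds to
$\kappa=Jg$ and $R=1$, and the field in it is $u=h+\kappa*m$. We describe a kernel
by the odd nondecreasing function
\begin{equation}
K(r)=2\int_0^r\kappa(x)\dd x .
\end{equation}
To treat both dynamics at once we introduce a delay $\xi$. For VB, $\xi=1$. For
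MC, $\xi$ is an exponential random variable of mean $1$. A \emph{wave} of speed
$v$ is a nonconstant nondecreasing function $M$ with
\begin{equation}
M=\tanh(h+\kappa*\mu),\qquad \mu(y)=\E\,M(y-v\xi).
\label{eq:wave}
\end{equation}
Then $\mu(y+v)=M(y)$ for VB and $\mu+v\mu'=M$ for MC. In both cases
$m(x,t)=\mu(vt-x)$ solves the dynamics. The functions $M$ and $\mu$ are Lipschitz,
and their limits $\alpha<\beta$ at $\mp\infty$ belong to $\{m^-,m^u,m^+\}$.

It is convenient to invert the profile. For $m\in(\alpha,\beta)$ let
$X(m)=\min\{y:M(y)=m\}$. For a pair of levels $m'\le m$ put
\begin{equation}
r=X(m)-X(m')\ge0,\qquad A(m,m')=\E\,K(r+v\xi),\qquad B(m,m')=\E\,K(r-v\xi).
\end{equation}
We have $M(y)=\alpha+\int_\alpha^\beta\mathbf 1\{X(m')\le y\}\dd m'$, and the
convolution of $\kappa$ with a unit step at the origin is $(J+K)/2$. Evaluating
(\ref{eq:wave}) at $y=X(m)$ therefore gives
\begin{equation}
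\atanh m=\tilde h+\frac12\int_\alpha^mB(m,m')\dd m'
-\frac12\int_m^\beta A(m'',m)\dd m'',\qquad
\tilde h=h+\frac J2(\alpha+\beta).
\label{eq:level}
\end{equation}
Integration over $m$ gives the free energy balance
\begin{equation}
2[\Phi(\alpha)-\Phi(\beta)]=\iint_{m'<m}(A-B).
\label{eq:balance}
\end{equation}
The integrand is nonnegative if $v\ge0$ and nonpositive if $v\le0$. So $v$ has the
sign of $\Phi(\alpha)-\Phi(\beta)$.

\begin{lemma}
\label{lem:exist}
For $0<h<h_{\rm sp}$, every kernel has a wave with limits $m^-$ and $m^+$. Any such
wave has $v>0$.
\end{lemma}

\begin{proof}
Fix $m^-<c_1<m^u<c_2<m^+$, so that $\tanh(h+Jc_1)<c_1$ and $\tanh(h+Jc_2)>c_2$.
Choose $V$ so large that both inequalities survive a change of
$2J\,\mathbb P(V\xi\le R)$ in the argument of $\tanh$. For $n\ge1$, let $v_n(y)$ be
$-y/n$ clipped to $[-V,V]$, and set
\begin{equation}
Q[M](y)=\tanh\bigl(h+\E\,(\kappa*M)(y-v_n(y)\xi)\bigr).
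\end{equation}
This map preserves order. It sends nondecreasing functions with values in
$[m^-,m^+]$ to functions of the same kind, which are Lipschitz uniformly in $n$.

Let $\underline M$ jump from $m^-$ to $c_2$ at $y=nV$, and let $\overline M$ jump
from $c_1$ to $m^+$ at $y=-nV$. By the choice of $V$,
$\underline M\le Q[\underline M]\le Q[\overline M]\le\overline M$. Monotone
iteration gives a fixed point between $\underline M$ and $\overline M$. It takes
the values $c_1,c_2$ at some points $y_1<y_2$.

Translate this fixed point by $y_i$ and let $n\to\infty$ along a subsequence. We
obtain waves $M_i$ with $M_i(0)=c_i$, whose speeds $v^{(i)}=\lim v_n(y_i)$ satisfy
$v^{(1)}\ge v^{(2)}$. If neither joins $m^-$ to $m^+$, then $M_1$ joins $m^-$ to
$m^u$ and $M_2$ joins $m^u$ to $m^+$. In that case (\ref{eq:balance}) gives
$v^{(1)}<0<v^{(2)}$, a contradiction. The last assertion follows from $\Delta>0$.
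\end{proof}

From now on all waves join $m^-$ to $m^+$. In particular $v>0$ and $A\ge|B|$.

\subsection{Return to finite $w$}

\begin{lemma}
\label{lem:lattice}
Let $0<h'<h<h_{\rm sp}$. If a kernel of range $R$ has a wave of speed $v$ at field
$h'$, then some interaction (\ref{eq:inter}) has $\N\le R/v$ at field $h$.
\end{lemma}

\begin{proof}
Let $J_j$ be the integral of $\kappa$ over $|x-jR/w|\le R/(2w)$. Since $\mu$ is
Lipschitz, for large $w$ the sum $\sum_jJ_j\mu(y-jR/w)$ is within $h-h'$ of
$(\kappa*\mu)(y)$ for all $y$. Hence $\mu(vt-zR/w+y_0)$ is a subsolution of the
chain at field $h$, for any $y_0$.

The uniform solution started from $-1$ tends to $m^-(h)>m^-(h')$. So at some time
$t_0$ all blocks exceed a constant $c>m^-(h')$. Choose $y_0$ with $\mu(y_0)\le c$.
The seed lies above $\mu$, so comparison gives $m_z^{t_0+t}\ge\mu(vt-zR/w+y_0)$ for
$z\ge1$. Thus $T_z\le zR/(wv)+O(1)$.
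\end{proof}

The proof only needs the blocks $-w<z\le0$ to stay above $m^+(h')$ after a finite
time. A field $h_{\rm seed}=2J+h$ on these blocks ensures this.

\subsection{Bounds at low temperature}

\begin{lemma}
\label{lem:apriori}
Let $h\le H$ and let $J$ be large. Write $p=m^+-m$ and $q=m'-m^-$. For every wave
of every kernel,
\begin{gather}
A(m,m')\le C\,\frac{\ln(4/q)}p,\qquad |B(m,m')|\le C\,\frac{\ln(4/p)}q,
\label{eq:AB}\\
\iint_{m'<m,\ q<q_0}(A-B)\le Cq_0\ln(4/q_0)\qquad(0<q_0<1).
\label{eq:bottom}
\end{gather}
Moreover $\iint_{m'<m}|B|^{7/4}\le C$.
\end{lemma}

\begin{proof}
Integrate (\ref{eq:level}) from $m^-$ to a level $c=m^-+q_0<m^+$. Since $\tilde h$
is bounded and $-\atanh m\le\frac12\ln[2/(m-m^-)]$,
\begin{equation}
\iint_{m'<c<m}A+\iint_{m'<m<c}(A-B)=2\int_{m^-}^c(\tilde h-\atanh m)\dd m
\le Cq_0\ln(4/q_0).
\label{eq:cut}
\end{equation}
Both integrands on the left are nonnegative, and $A-B\le2A$. This proves
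(\ref{eq:bottom}).

The functions $A$ and $B$ are nondecreasing in $m$ and nonincreasing in $m'$. With
$c=m'$, the first integral in (\ref{eq:cut}) is therefore at least $pq\,A(m,m')$.
This proves the bound on $A$. In particular $B\ge-\E K(v\xi)=-A(0,0)\ge-C$.

For $m\ge0$, the last integral in (\ref{eq:level}) is at most
\[
\int_0^{m^+}A(m'',0)\dd m''\le\frac1{|m^-|}\iint_{m'<0<m''}A\le C,
\]
by (\ref{eq:cut}) with $c=0$. As $\atanh m\le\frac12\ln(2/p)$, the first integral
in (\ref{eq:level}) is then at most $C\ln(4/p)$. It is also at least
$qB(m,m')-C$. This proves the bound on $B$ for $m\ge0$. For $m<0$ use
$B(m,m')\le B(0,m')$.

Multiplying the two bounds (\ref{eq:AB}) gives $B^2\le C\ln(4/p)\ln(4/q)/(pq)$. The
power $7/8$ of the right-hand side is integrable on $(0,2)^2$.
\end{proof}

\section{Front velocity as a function of the interaction shape}
\label{sec:shape}

\subsection{Fixed shapes and the role of the variance}

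We first compute the speed with which Theorem~\ref{thm} should be compared.

\begin{proposition}
\label{prop:fixed}
Let $\kappa=Jg$, where the shape $g$ is fixed, bounded, and continuous and positive
at $0$. For both dynamics, as $J\to\infty$ and uniformly in $0<h\le H$,
\begin{equation}
v=(1+o(1))\frac{h}{2g(0)J}.
\end{equation}
\end{proposition}

\begin{proof}
By (\ref{eq:AB}), $K(v)\le eA(0,0)$ is bounded, and so is $K(r)\le A(m,m')$ for
fixed $-1<m'<m<1$. Hence $v\to0$ and $r\to0$. The ratio
$(A-B)/(Jv)=(2/v)\,\E\int_{r-v\xi}^{r+v\xi}g$ is at most $4\sup g$ and tends to
$4g(0)$. The area of the region $m'<m$ tends to $2$. So (\ref{eq:balance}) gives
$2\Delta=(8+o(1))g(0)Jv$.
\end{proof}

The flat, parabolic and quartic shapes of \cite{CFMZ} have $g(0)=1/2$, $3/8$ and
$5/12$. Their speeds are thus asymptotic to $h/J$, $4h/(3J)$ and $6h/(5J)$. At low
temperature a fixed shape is ranked by its value at the origin, whatever its
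variance. The variance does, however, give an upper bound at every temperature.

\begin{proposition}
\label{prop:var}
Let $J>1$, $0<h<h_{\rm sp}$, $\omega=\frac12\int x^2\kappa\dd x$ and
$U(m)=\max\{\Phi(m)-\Phi(m^-),0\}$. Every MC wave satisfies
\begin{equation}
v\le\Delta\sqrt\omega\,\Bigl[\int_{m^-}^{m^+}\sqrt{2U(m)}\dd m\Bigr]^{-1}.
\end{equation}
\end{proposition}

\begin{proof}
We have $\atanh M=\tilde h+\frac12K*\mu'$. Since $K$ is odd, this implies
\[
\int_{-\infty}^y(\atanh M-\atanh\mu)\mu'\dd x=\Phi(m^-)-\Phi(\mu(y))
+\frac12\iint_{x<y<x'}[J-K(x'-x)]\,\mu'(x)\mu'(x')\dd x\dd x' .
\]
The integrand on the left is at least $(M-\mu)\mu'=v\mu'^2\ge0$. Letting
$y\to\infty$ gives $vS\le\Delta$, where $S=\int\mu'^2$. For finite $y$ we see that
the last term is at least $U(\mu(y))$. Integrating over $y$ and using
$\int\mu'(x)\mu'(x+r)\dd x\le S$, we get
\[
\int U(\mu(y))\dd y\le\frac S2\int_0^\infty r[J-K(r)]\dd r=\frac{\omega S}2 .
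\]
By the Cauchy-Schwarz inequality,
$\int\sqrt{2U}\dd m=\int\sqrt{2U(\mu)}\,\mu'\dd y\le S\sqrt\omega
\le\Delta\sqrt\omega/v$.
\end{proof}

As $h\to0$ this bound becomes Eq.~(\ref{eq:CFMZ}) without the weight $1/(1-m^2)$.
In that limit no MC wave exceeds the prediction of \cite{CFMZ} for the flat shape
by more than a factor $\sqrt3/(1-m_0^2)$. A large gain over that prediction
therefore requires low temperature.

\subsection{The optimal shape}

The bound (\ref{eq:amgm}) is tight when $\theta=\arcsin m$ grows at a constant
rate. This suggests a front shaped like half a period of a sine, spanning exactly
one interaction range. In units where the range is $\pi$, such a front is
stationary at zero field for the kernel
\begin{equation}
k(r)=\frac2\pi\,\frac{r-\sin r\cos r}{\sin^3r},\qquad |r|<\pi .
\label{eq:k}
\end{equation}
This function is even, smooth and positive. Put $K_*(r)=2\int_0^rk$. As $r\to\pi$
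we have $k\sim2(\pi-r)^{-3}$ and $K_*\sim2(\pi-r)^{-2}$, so the total coupling is
infinite.

\begin{lemma}
\label{lem:sine}
For $|m|<1$,
\begin{equation}
\frac12\int_{-1}^1K_*(\arcsin m-\arcsin m')\dd m'=\atanh m .
\label{eq:sine}
\end{equation}
Moreover $\iint_{-1<m'<m<1}k(\arcsin m-\arcsin m')=\pi/2$.
\end{lemma}

\begin{proof}
Let $f(\theta)=\int_{-\pi/2}^{\pi/2}k(\theta-\phi)\cos\phi\dd\phi$ for
$|\theta|<\pi/2$. Two integrations by parts and the identity
$k(r)+k(\pi-r)=2/\sin^3r$ give
\[
f''+f=k(\theta+\pi/2)+k(\theta-\pi/2)=2/\cos^3\theta .
\]
The function $1/\cos\theta$ solves the same equation. Both functions are even, and
\[
f(0)=\frac4\pi\Bigl[r+\frac{\cot r}2-\frac r{2\sin^2r}\Bigr]_{0}^{\pi/2}=1 .
\]
Hence $f=1/\cos\theta$. With $m=\sin\theta$, both sides of (\ref{eq:sine}) vanish
at $\theta=0$ and have derivative $f(\theta)$. The double integral equals
$\frac12\int f\cos\theta\dd\theta=\pi/2$.
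\end{proof}

For a moving front the divergence of $K_*$ must be slowed down, so that each block
has time to saturate. Fix $\eps\in(0,1/4)$ and let $h$ be small. Define the target
speed $a$ and the matching point $r_0$ by
\begin{equation}
a=(1-\eps)\frac{2h}\pi,\qquad r_0=\pi-3a,\qquad
\Lambda=K_*(r_0)\sim\frac2{9a^2}.
\end{equation}
Let $K_a=K_*$ on $[0,r_0]$, and continue it as follows.

\paragraph*{Variational Bayes.}
Let $F(y)=\exp(y^{1/8})$. Let $K_a$ rise linearly from $\Lambda$ to $F(\Lambda)$ on
$[r_0,r_0+2a]$, and set $K_a(r+2a)=F(K_a(r))$ for $r\ge r_0$.

\paragraph*{Monte-Carlo.}
Set $K_a(r)=\Lambda\exp[(1-\eps)(r-r_0)/a]$ for $r\ge r_0$.

\medskip
Our kernel is $\kappa=K'/2$, where $K$ is odd and
\begin{equation}
K(r)=\min\{K_a(r),J\}\qquad(r\ge0).
\label{eq:design}
\end{equation}
For small $a$ its range satisfies
\begin{equation}
R\le\pi+2a\log^*J\quad\text{(VB)},\qquad\qquad
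R\le\pi+\frac{a\ln J}{1-\eps}\quad\text{(MC)}.
\label{eq:range}
\end{equation}
For MC this is immediate. For VB, note that in the variable $Y=y^{1/8}/16$ the map
$F$ reads $Y\mapsto e^{2Y}/16$. This is at least $e^Y$ once $Y\ge3$. So $\log^*J$
applications of $F$ take $\Lambda$ above $J$.

\subsection{The velocity of the optimal shape}

\begin{proposition}
\label{prop:fast}
There is $h_0>0$, depending only on $\eps$, such that for $h\le h_0$ and
$J\ge1/h_0$ every wave of the kernel (\ref{eq:design}) has speed $v>a$.
\end{proposition}

\begin{proof}
Suppose not. Then there is a sequence of waves with $h\to0$, $J\to\infty$ and
$0<v\le a$. We will show that they dissipate too little to satisfy
(\ref{eq:balance}). We use Lemma~\ref{lem:apriori} with $H=1$.

\medskip\noindent\emph{Step 1: the ends of the front.}
We find a set $G$ of pairs $m'<m$ such that
\begin{equation}
\frac{A-B}v\le C(1+|B|)^{3/2}\ \text{ on }G,\qquad\qquad
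\iint_{G^c}(A-B)=o(a).
\label{eq:good}
\end{equation}

For VB, let $G$ consist of the pairs with $B=J$ or $r\le r_0-a$. If $B=J$ then
$A=B$. For the other pairs in $G$ we have $B=K_*(r-v)$ and
$\pi-r-v\ge\frac35(\pi-r+v)$. So on $[r-v,r+v]$ we have
$K'\le C(\pi-r+v)^{-3}\le C(1+|B|)^{3/2}$, which gives the first part of
(\ref{eq:good}).

Outside $G$ we have $B=K_a(r-v)\ge K_*(\pi-5a)\ge\Lambda/3$, and therefore
\begin{equation}
B\ge\frac1{Ca^2},\qquad A\le K_a(r-v+2a)\le F(\max\{B,\Lambda\})\le F(3B).
\label{eq:bad}
\end{equation}
By (\ref{eq:bottom}), the pairs with $q<a^{3/2}$ contribute $o(a)$. For the
remaining pairs $1/q\le a^{-3/2}\le CB^{3/4}$, so (\ref{eq:AB}) gives
$B^{1/4}\le C\ln(4/p)$. Together with (\ref{eq:bad}) this yields
\[
p\le4\exp(-a^{-1/2}/C),\qquad
A\le\exp\bigl(C\sqrt{\ln(4/p)}\bigr)\le Cp^{-1/2}.
\]
As $A-B\le2A$, these pairs also contribute $o(a)$.

For MC, let $G$ contain all pairs, and put $W=1+|K|$. For small $a$ we have, almost
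everywhere,
\begin{equation}
K'\le(1-\eps)\frac Wa,\qquad K'\le CW^{3/2}.
\label{eq:W}
\end{equation}
On $[0,r_0]$ this follows from the asymptotics of $K_*$, which give
$K'/W\le(2/3+o(1))/a$. On $(r_0,R)$ it follows from the definition and
$W\ge\Lambda$. Beyond $R$ we have $K'=0$.

Let $|s|\le a\xi$. The first inequality in (\ref{eq:W}) gives
$|\ln W(r+s)-\ln W(r)|\le(1-\eps)\xi$. The second says that $W^{-1/2}$ is
Lipschitz, so $W(r)^{-1/2}\le C(1+\xi)\max\{W(r+s)^{-1/2},a\}$. Consequently
\begin{equation}
K'(r+s)\le\frac{C\,W(r+s)}{\max\{W(r+s)^{-1/2},a\}}
\le C(1+\xi)e^{(1-\eps)\xi}\,W(r)^{3/2}.
\label{eq:dom}
\end{equation}
Integrating over $|s|\le v\xi$ and averaging over $\xi$ gives
$A-B\le CvW(r)^{3/2}$. Finally,
\[
\tfrac12W(r)=W(r)\,\E e^{-\xi}\le\E\,W(r-v\xi)\le1+B+2\,\E K(v\xi)\le B+C .
\]
This proves (\ref{eq:good}) for MC.

\medskip\noindent\emph{Step 2: the front converges to a sine.}
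Translate the waves so that $X(0)=0$. For fixed $-1<m'<m<1$, the quantity
$K(r)\le A$ stays bounded by (\ref{eq:AB}). On any compact subset of $[0,\pi)$ we
eventually have $K=K_*$, and $K_*$ diverges at $\pi$. Hence $\limsup r<\pi$.

By Helly's selection theorem we may assume that $X$ converges pointwise on
$(-1,1)$ to a bounded function $X_\infty$. Then
$r\to r_\infty=X_\infty(m)-X_\infty(m')<\pi$, and for every pair
\begin{equation}
\frac{A-B}v\to4k(r_\infty),\qquad B\to K_*(r_\infty).
\label{eq:pointwise}
\end{equation}
For MC the first limit uses dominated convergence in $\xi$, justified by
(\ref{eq:dom}). The second limit follows from the first and $B\le K(r)\le A$.

Multiply (\ref{eq:level}) by a bounded measurable function $\varphi$ and integrate:
\[
2\int(\atanh m-\tilde h)\varphi(m)\dd m
=\iint_{m'<m}B\,[\varphi(m)-\varphi(m')]-\iint_{m'<m}(A-B)\varphi(m').
\]
Here $\tilde h\to0$, and the last term is at most $2\Delta\sup|\varphi|\to0$ in
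absolute value. The functions $B$, extended by zero, are uniformly integrable by
Lemma~\ref{lem:apriori}. In the limit,
\begin{equation}
2\int_{-1}^1\varphi(m)\atanh m\dd m
=\iint_{m'<m}K_*(r_\infty)[\varphi(m)-\varphi(m')].
\end{equation}
By Lemma~\ref{lem:sine} the same identity holds with $r_*=\arcsin m-\arcsin m'$ in
place of $r_\infty$. That integral converges absolutely because $K_*\le Ck$ on
$[0,\pi)$. Subtract the two identities and choose $\varphi=X_\infty-\arcsin$. This
gives
\[
\iint_{m'<m}[K_*(r_\infty)-K_*(r_*)]\,(r_\infty-r_*)=0 .
\]
Since $K_*$ is strictly increasing, $r_\infty=r_*$ almost everywhere.

\medskip\noindent\emph{Step 3: the balance.}
By (\ref{eq:good}) and the bound on $\iint|B|^{7/4}$, the functions
$\mathbf 1_G(A-B)/v$ are uniformly integrable. We combine (\ref{eq:balance}), the
assumption $v\le a$, (\ref{eq:good}), (\ref{eq:pointwise}) and
Lemma~\ref{lem:sine} to get
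\[
\limsup\frac{2\Delta}a\le\limsup\iint_G\frac{A-B}v
\le\iint_{m'<m}4k(r_*)=2\pi .
\]
But $\Delta=(2-o(1))h$, so $2\Delta/a\to2\pi/(1-\eps)$. This is a contradiction.
\end{proof}

We can now finish the proof of Theorem~\ref{thm}. Given $h\le H$ and $J$ large,
build the kernel (\ref{eq:design}) for the field $h'=\min\{(1-\eps)h,h_0\}$. At
that field it has a wave by Lemma~\ref{lem:exist}, and by
Proposition~\ref{prop:fast} its speed exceeds $a=2(1-\eps)h'/\pi$.
Lemma~\ref{lem:lattice} and (\ref{eq:range}) then give an interaction with
\begin{equation}
\N\le\frac Ra\le\frac{\pi^2}{2(1-\eps)^2h}+C+
\begin{cases}2\log^*J&\text{(VB)},\\[2pt](1-\eps)^{-1}\ln J&\text{(MC)}.\end{cases}
\end{equation}
After renaming $\eps$, these are the upper bounds of the theorem.

\section{Conclusions}
\label{sec:concl}

For the C-W chain with symmetric, ferromagnetic, translation-invariant couplings,
at large $J$ and bounded $h$, we have established the following.

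\begin{itemize}

\item Shaping the interaction gains much more than the factor $\sqrt3$ allowed by
the gradient expansion. In the continuous limit the flat shape has $v\sim h/J$.
The best shape has $v\sim2h/\pi^2$ at sufficiently small fields, and no
interaction of any range does better.

\item The optimum is attained asymptotically by the profile (\ref{eq:k}), with its
divergence slowed down and cut off. Over distances that stay below $\pi$ by a fixed
margin, this profile uses a total coupling that remains bounded however large $J$
is.

\item The two algorithms have the same asymptotic speed on the fixed shapes of
Proposition~\ref{prop:fixed}, but different optimal speeds. At fixed field,
variational Bayes needs $2\log^*J+O(1)$ iterations per interaction range, whereas
heat-bath Monte-Carlo needs $(1+o(1))\ln J$ sweeps.

\end{itemize}

Theorem~\ref{thm} is asymptotic. Its constants come partly from a compactness
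argument, and the construction may use a large range $w$. It does not identify the
best shape at a moderate coupling such as the value $J=1.4$ studied in
\cite{CFMZ}, where we only have the upper bound of Proposition~\ref{prop:var}. It
also remains open whether similar profiles are optimal for coupled codes and for
compressed sensing, where the coupling window need not be symmetric.

\end{document}
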